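# MIP Models for Rooted Metric Connected Facility Location: The Customer-Based Cut Model Has Integrality Gap at Most 13/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gollowitzer and Ljubić ordered the mixed integer programming (MIP) models for connected facility location (ConFL) by the strength of their LP-relaxations. For metric costs, they note that the customer-based cut model has integrality gap at most 8.55. The best earlier bound known to us is 6.55.

We reduce this bound to 13/4 for rooted metric instances in which, as usual, the Steiner tree may pass through customer sites. The same bound holds for the customer-based multi-commodity flow and common flow models and for the Steiner arborescence model. It uses the bound of Paschmanns and Traub for Steiner trees; with a minimum spanning tree instead, we obtain 10/3. For the weaker undirected cut model we obtain 4. The main tool is a core detouring inequality that holds for fractional solutions.

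**Keywords:** Facility Location, Steiner Trees, LP-relaxations, Integrality Gap, Randomized Rounding.

## 1 Preliminary Discussion

A hierarchy of formulations tells us which of two models gives the better lower bound. It does not tell us how far either bound is from the optimum. In the hierarchy of Gollowitzer and Ljubić [6], the strongest models ask for a path from the root to every customer. The only constant guarantee stated there for these models is the factor 8.55, for metric costs. This paper improves that guarantee, in part by exploiting the orientation of the core arcs.

### 1.1 Problem Definition

We use the notation of [6]. There are core nodes $S$, customers $R$, facilities $F\subseteq S$ with opening costs $f_i\ge 0$, and a root $r\in F$. A solution opens a set of facilities containing $r$, joins them by a tree on core nodes, and assigns each customer to an open facility.

**Definition 1.** An instance is *metric* if there are a metric $d$ on $S\cup R$ (zero distances are allowed), demands $w_k>0$ and a number $M>0$ such that:

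- **(M1)** any two core nodes $u,v$ are joined by an edge of cost $Md_{uv}$;
- **(M2)** any customer $k$ can be assigned to any facility $i$ at cost $w_kd_{ik}$;
- **(M3)** every customer is at distance zero from some core node.

This is the setting of [8, 15]. Condition (M3) lets the tree pass through customer sites. An instance given by a sparse graph is covered by taking its shortest path metric. This preserves the optimum and cannot increase the LP-value of a cut model.

### 1.2 Main Result

Let $OPT$ be the optimal cost, and let $\upsilon_{LP}(\cdot)$ be the optimal value of the LP-relaxation of a model. The directed cut model $CUT_R$ and its undirected version $UCUT$ are recalled in Section 3.

**Theorem 1.** *For every rooted metric ConFL instance:*

*a) $OPT\le\frac{13}{4}\,\upsilon_{LP}(P)$ for $P\in\{CUT_R,\,MCF_R,\,SA,\,CF_R\}$;*

*b) a solution of expected cost at most $\frac{10}{3}\,\upsilon_{LP}(CUT_R)$ can be found in randomized polynomial time;*

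*c) $OPT\le 4\,\upsilon_{LP}(UCUT)$.*

*If only (M1) and (M2) are assumed, then a) holds with $7/2$ in place of $13/4$.*

Section 2 reviews earlier work, and Section 3 collects the models and the results we quote. Section 4 proves the theorem and shows that none of the remaining models of [6] admits a constant bound.

## 2 Literature Review

**Formulations.** Gollowitzer and Ljubić [6] compare models based on cuts, flows and sub-tour elimination. They also show that the facility-based models have unbounded integrality gap. With arbitrary assignment costs, ConFL contains the group Steiner tree problem, so the gap of $CUT_R$ is unbounded as well [10]. A constant bound therefore needs an assumption on the costs.

**Bounds Relative to the LP.** Gupta et al. [8] round the relaxation of $UCUT$ within a factor of 10.66. Swamy and Kumar [15] obtain 8.55 by a primal-dual method. Hasan, Jung and Chwa give 8.29 [11] and later 6.55 [12]. All these bounds carry over to $CUT_R$.

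**Bounds Relative to the Optimum.** Eisenbrand et al. [4] obtain approximation ratio 4, building on the customer sampling of Gupta, Kumar and Roughgarden [9]. Grandoni and Rothvoß [7] obtain 3.19. Their *core detouring* arguments reroute customers along the tree of an integer optimum, so they do not bound an integrality gap. Theorem 1 concerns the gap and does not improve the ratio 3.19.

**Ideas Used Here.** From [4, 7, 9] we take the plan of opening facilities at a rate proportional to their demand and charging the resulting detours to the core network. The facility rounding is that of Chudak and Shmoys [3], with scaling and distance profiles as in [1, 13]. The new ingredients are Lemmas 2 and 3, which bound the detours when the core network is fractional.

## 3 Cut-Based Formulations

Dividing all costs by $M$, we assume $M=1$. Demands remain arbitrary positive numbers. Let $A_S$ be the set of arcs between core nodes, and let $\delta^-(U)$ be the set of those entering $U$. The LP-relaxation of the directed model is:

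$$(CUT_R)\qquad \min\ \sum_{i\in F}f_iz_i+\sum_{k\in R}\sum_{i\in F}w_kd_{ik}x_{ik}+\sum_{uv\in A_S}d_{uv}x_{uv}$$

$$\sum_{uv\in\delta^-(U)}x_{uv}\ \ge\sum_{i\in U\cap F}x_{ik}\qquad\forall U\subseteq S\setminus\{r\},\ \forall k\in R\tag{1}$$

$$\sum_{i\in F}x_{ik}=1\qquad\forall k\in R\tag{2}$$

$$x_{ik}\le z_i\qquad\forall i\in F,\ \forall k\in R\tag{3}$$

$$z_r=1,\qquad 0\le x,z\le1.\tag{4}$$

The model $UCUT$ has one variable per core edge, and the left side of (1) is summed over the edges with exactly one end in $U$.

For a feasible solution of either relaxation, write

$$O=\sum_i f_iz_i,\qquad C_k=\sum_i d_{ik}x_{ik},\qquad C=\sum_k w_kC_k,$$

and let $L$ be its core cost. Its objective value is $O+C+L$.

**Observation 1.** *A solution of the relaxation of $UCUT$ yields one of $CUT_R$ by giving both arcs of each edge the value of that edge. This preserves $O$ and $C$ and doubles $L$.*

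We use the following relations from [6, Lemmas 6, 7, 9 and 10], and refer there for the definitions of the other models:

$$\upsilon_{LP}(CUT_R)=\upsilon_{LP}(MCF_R)=\upsilon_{LP}(SA)\le\upsilon_{LP}(CF_R),\tag{5}$$

$$\upsilon_{LP}(P)\le\upsilon_{LP}(CF_F)\quad\text{for }P\in\{MTZ,SCF_F,MCF_F,CUT_F,GSEC\}.\tag{6}$$

We also use two results on Steiner trees. Let $T\subseteq S$ be a set of terminals containing $r$. Nonnegative arc capacities are *feasible for $T$* if at least one unit enters every $U\subseteq S\setminus\{r\}$ that meets $T$. Feasible edge capacities are defined in the same way, with undirected cuts.

- **(S1)** If edge capacities of cost $\Lambda$ are feasible for $T$, then a minimum spanning tree of $(T,d)$ has length at most $2\Lambda$ [5]. Forgetting orientations gives the same bound for arc capacities.
- **(S2)** If arc capacities of cost $\Lambda$ are feasible for $T$, then some Steiner tree for $T$ has length at most $1.898\,\Lambda$. This is due to Paschmanns and Traub [14], improving on [2]. We only need the factor $1.9$.

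## 4 Comparison with the Integer Optimum

Fix a solution $(x,z)$ of (1)–(4) and parameters $\alpha>0$ and $\gamma\ge2$. We write $a^+=\max\{a,0\}$.

### 4.1 Core Detouring for Fractional Solutions

Let $\nu_i=\sum_k w_kx_{ik}$ be the demand served by facility $i$. Define new opening values

$$y_r=\gamma,\qquad y_i=\min\{\gamma z_i,\ \alpha\nu_i\}\quad(i\ne r).$$

The bound $\gamma z_i$ will control the opening cost. The bound $\alpha\nu_i$ will control the cost of attaching open facilities to the tree.

A lightly used facility may receive $y_i$ far below $z_i$, which forces its customers to travel farther. To measure this, put

$$m_k(s)=\sum_{i:\,d_{ik}\le s}y_i,\qquad D_k(t)=\min\{s\ge0: m_k(s)\ge t\}\quad(0<t\le\gamma).$$

The function $D_k$ is nondecreasing, and $D_k(t)\le d_{rk}$ because $y_r=\gamma$. Moreover,

$$m_k(s)<t\iff s<D_k(t).\tag{7}$$

We charge the extra distance to the core network by means of node potentials.

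**Lemma 1.** *For every customer $k$ and every $\pi:S\to\mathbb R_{\ge0}$ with $\pi(r)=0$,*

$$\sum_{i\in F}x_{ik}\pi(i)\le\sum_{uv\in A_S}x_{uv}\,(\pi(v)-\pi(u))^+.$$

*Proof.* Apply (1) to $U=\{v:\pi(v)>s\}$ and integrate over $s\ge0$. □

Arbitrarily many customers may share an arc, so their potentials must increase little in total along it. We achieve this by subtracting an average of the largest values. For $B>0$ and $p\in\mathbb R_{\ge0}^R$, define

$$h(p)=\frac1B\max\Big\{\sum_k\lambda_kp_k:\ 0\le\lambda_k\le w_k,\ \sum_k\lambda_k\le B\Big\},\qquad \pi_k(p)=(p_k-h(p))^+.$$

**Lemma 2.** *For all $p,q\in\mathbb R_{\ge0}^R$,*

$$\sum_kw_k\,(\pi_k(q)-\pi_k(p))^+\le\frac B2\,\|q-p\|_\infty.$$

*Proof.* When the segment from $p$ to $q$ is subdivided, the left side is subadditive and the right side is additive. The function $h$ is a maximum of finitely many linear functions. We may therefore assume that one vector $\lambda$ is optimal on the whole segment. We may also assume that, for each $k$, the affine function $a\mapsto a_k-h(a)$ is either positive throughout the interior of the segment or nonpositive throughout. Call $k$ *active* in the first case. Inactive customers contribute nothing to the left side.

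We claim that $\lambda_k=w_k$ for every active $k$. Suppose $\lambda_k<w_k$, and take an interior point $a$, so that $a_k>h(a)\ge0$. Optimality of $\lambda$ gives $\sum_l\lambda_l=B$, since otherwise $\lambda_k$ could be raised. It also gives $a_l\ge a_k$ whenever $\lambda_l>0$, since otherwise weight could be moved from $l$ to $k$. Hence $h(a)\ge a_k$, a contradiction.

Let $Y$ be a random variable that takes the value $q_k-p_k$ with probability $\lambda_k/B$, for each $k$, and is zero with the remaining probability. Then $h(q)-h(p)=\mathbb EY$. For active $k$ we have $\pi_k(q)-\pi_k(p)=q_k-p_k-\mathbb EY$. By the claim, the left side is at most

$$B\,\mathbb E(Y-\mathbb EY)^+=\frac B2\,\mathbb E|Y-\mathbb EY|\le\frac B2\sqrt{\mathbb EY^2}\le\frac B2\|q-p\|_\infty.\qquad\square$$

**Lemma 3 (fractional core detouring).** *For every $t\in(0,\gamma]$,*

$$\sum_kw_k\int_0^tD_k(s)\,ds\ \le\ t\,C+\frac{t^2}{2\alpha}\,L.$$

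*Proof.* For $v\in S$, let $\tau_k(v)=(D_k(t)-d_{vk})^+$ and $\tau(v)=(\tau_k(v))_{k\in R}$. Then

$$\tau(r)=0,\qquad\|\tau(v)-\tau(u)\|_\infty\le d_{uv}.\tag{8}$$

By (7),

$$\int_0^tD_k(s)\,ds=\int_0^{D_k(t)}(t-m_k(s))\,ds=tD_k(t)-\sum_iy_i\tau_k(i).$$

Averaging the inequalities $D_k(t)\le d_{ik}+\tau_k(i)$ with weights $x_{ik}$ gives $D_k(t)\le C_k+\sum_ix_{ik}\tau_k(i)$. The left side of the lemma is thus at most $tC+\sum_{i\in F}\Delta_i$, where

$$\Delta_i=t\sum_kw_kx_{ik}\tau_k(i)-y_i\sum_kw_k\tau_k(i).$$

Take $B=t/\alpha$ in the definition of $h$. We show that

$$\Delta_i\le t\sum_kw_kx_{ik}\,\pi_k(\tau(i)).\tag{9}$$

If $y_i=\gamma z_i$, which includes the case $i=r$, then $tx_{ik}\le y_i$ by (3). Hence $\Delta_i\le0$ and (9) holds.

Otherwise $y_i=\alpha\nu_i$. Since $\sum_kw_k\tau_k(i)\ge B\,h(\tau(i))$, we get

$$y_i\sum_kw_k\tau_k(i)\ \ge\ t\,\nu_i\,h(\tau(i))=t\sum_kw_kx_{ik}\,h(\tau(i)),$$

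and (9) follows again.

Sum (9) over $i$, and apply Lemma 1 to each potential $v\mapsto\pi_k(\tau(v))$, which vanishes at $r$. Lemma 2 and (8) then give

$$\sum_i\Delta_i\le t\sum_{uv\in A_S}x_{uv}\sum_kw_k\big(\pi_k(\tau(v))-\pi_k(\tau(u))\big)^+\le\frac{tB}2L=\frac{t^2}{2\alpha}L.\qquad\square$$

**Example 1.** The coefficient of $L$ in Lemma 3 is best possible. Take a star with $n+1$ edges of length one, whose center is not a facility. One leaf is the root. Every other leaf carries a facility and a customer of demand $t/(2\alpha)$. Buying the star and serving each customer at its own leaf gives $C=0$ and $L=n+1$. Here $D_k(s)=0$ for $s\le t/2$ and $D_k(s)=2$ for $s>t/2$. The left side equals $nt^2/(2\alpha)$.

### 4.2 Opening the Facilities

The next lemma is the clustered rounding of [3]. We include the proof for completeness.

**Lemma 4.** *There is a random set $X\subseteq F$ with $\Pr[i\in X]\le y_i$ for every facility $i$, such that for every customer $k$,*

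$$\mathbb E\,d(k,X)\le\int_0^\gamma e^{-t}D_k(t)\,dt+3e^{-\gamma}D_k(1).$$

*Proof.* Represent the facilities by disjoint intervals of lengths $y_i$, with union $\Omega$. For each customer $k$, form a set $\Omega_k$ of measure one by taking intervals in order of distance from $k$, the last one possibly in part. All facilities meeting $\Omega_k$ are within distance $D_k(1)$ of $k$.

Scan the customers by nondecreasing $D_k(1)$, and keep $\Omega_k$ if it is disjoint from all sets kept so far. Extend the kept sets to a finite partition of $\Omega$ into parts of measure at most one. Independently for each part, pick a uniform point of it with probability equal to its measure, and otherwise pick nothing. Let $X$ consist of the facilities whose intervals contain a picked point. The union bound gives $\Pr[i\in X]\le y_i$.

Each $\Omega_k$ meets a kept set $\Omega_l$ with $D_l(1)\le D_k(1)$, and a point of $\Omega_l$ is always picked. Hence $d(k,X)\le3D_k(1)$ in every outcome.

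A subset of $\Omega$ that meets the parts in measures $\mu_1,\mu_2,\dots$ is missed with probability $\prod_j(1-\mu_j)\le e^{-\sum_j\mu_j}$. So $\Pr[d(k,X)>s]\le e^{-m_k(s)}$, and

$$\mathbb E\,d(k,X)\le\int_0^{3D_k(1)}e^{-m_k(s)}ds\le3e^{-\gamma}D_k(1)+\int_0^\infty\big(e^{-m_k(s)}-e^{-\gamma}\big)^+ds.$$

By (7), the last integral equals $\int_0^\gamma e^{-t}D_k(t)\,dt$. □

**Lemma 5.** *The expected assignment cost $\sum_kw_k\,\mathbb E\,d(k,X)$ is at most*

*a) $1.08\,C+L/\alpha$, if $\gamma=13/4$;*

*b) $1.04\,C+0.98\,L/\alpha$, if $\gamma=4$.*

*Proof.* Choose $b\in(0,1)$ such that

$$\eta:=\tfrac2e(\cosh b-1)\ge3e^{-\gamma}.$$

Let $\sigma$ be the average of $e^{-t}$ over $[1-b,1]$. Define $g(t)=\sigma$ on $[1-b,1+b]$ and $g(t)=e^{-t}$ on the rest of $(0,\gamma]$. This function is nonincreasing.

On $[1-b,1]$, the function $e^{-t}$ decreases while $D_k$ is nondecreasing. By Chebyshev's integral inequality, replacing $e^{-t}$ by $\sigma$ there does not decrease the integral of $e^{-t}D_k(t)$. On $[1,1+b]$, the difference $\sigma-e^{-t}$ is nonnegative and has integral $\eta$, and $D_k(t)\ge D_k(1)$. Lemma 4 therefore gives

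$$\mathbb E\,d(k,X)\le\int_0^\gamma g(t)D_k(t)\,dt.$$

Lemma 3 says that, on every initial interval of $(0,\gamma]$, the integral of $\sum_kw_kD_k(t)$ is at most that of $C+tL/\alpha$. Every set $\{t:g(t)>s\}$ is such an interval. Integrating over $s\ge0$ yields

$$\sum_kw_k\,\mathbb E\,d(k,X)\le g_0\,C+g_1\,L/\alpha,$$

where

$$g_0=\int_0^\gamma g(t)\,dt=1-e^{-\gamma}+\eta,$$

$$g_1=\int_0^\gamma t\,g(t)\,dt=1-(1+\gamma)e^{-\gamma}+\eta+\tfrac2e(b\cosh b-\sinh b).$$

The values in Table 1 complete the proof. □

| $\gamma$ | $b$ | $3e^{-\gamma}$ | $\eta$ | $g_0$ | $g_1$ |
|---|---|---|---|---|---|
| 13/4 | 0.56 | 0.1163… | 0.1184… | 1.0796… | 0.9980… |
| 4 | 0.39 | 0.0549… | 0.0566… | 1.0383… | 0.9798… |

Table 1: Constants for Lemma 5.

### 4.3 Connecting the Open Facilities

Let $\rho=2$ when (S1) is used, and $\rho=1.9$ when (S2) is used.

**Lemma 6.** *The set $X\cup\{r\}$ can be connected at expected cost at most*

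*a) $\rho L+(1+\rho)\alpha C$, if (M3) holds;*

*b) $\rho L+2\rho\alpha C$, without (M3).*

*With $\rho=2$, part a) also holds for a solution of the relaxation of $UCUT$, where $L$ is its undirected core cost.*

*Proof.* a) For each facility $i$, let $k(i)$ be a customer minimizing $\rho C_k+d_{ik}$, and let $\kappa_i$ be this minimum. Let $s(i)$ be a core node at distance zero from $k(i)$.

Start with the core capacities $x$. For every $i\in X\setminus\{r\}$ and every facility $j\ne s(i)$, add capacity $x_{jk(i)}$ to the arc from $j$ to $s(i)$. The additions made for $i$ cost $C_{k(i)}$.

Consider a set $U\subseteq S\setminus\{r\}$ containing $s(i)$. By (1), the old capacity entering $U$ is at least $\sum_{j\in U\cap F}x_{jk(i)}$. The added capacity entering $U$ is at least $\sum_{j\in F\setminus U}x_{jk(i)}$. These two sums add up to one by (2). Thus the new capacities are feasible for the terminals $r$ and $s(i)$, $i\in X\setminus\{r\}$.

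Take the tree given by (S1) or (S2), and join each $i\in X\setminus\{r\}$ to $s(i)$. The resulting connected graph has length at most $\rho L+\sum_{i\in X\setminus\{r\}}\kappa_i$. Since $\Pr[i\in X]\le\alpha\nu_i$ for $i\neq r$, the expectation of the last sum is at most

$$\alpha\sum_i\sum_kw_kx_{ik}\,\kappa_i\le\alpha\sum_i\sum_kw_kx_{ik}(\rho C_k+d_{ik})=(1+\rho)\alpha C.$$

For $UCUT$, the same argument applies with edges in place of arcs and with (S1).

b) Take $s(i)=i$, and let $k(i)$ minimize $C_k+d_{ik}$. By the triangle inequality, the additions made for $i$ cost at most $C_{k(i)}+d_{ik(i)}$. No joining edges are needed. The calculation above applies with $\kappa_i=\rho\,(C_{k(i)}+d_{ik(i)})$. □

### 4.4 Proof of Theorem 1

Start from an optimal LP-solution. Open $X\cup\{r\}$, connect it by Lemma 6, and assign every customer to a closest open facility. The expected opening cost is at most $\gamma O$, because $z_r=1$ and $y_i\le\gamma z_i$.

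For $CUT_R$, take $\gamma=13/4$. By Lemmas 5a and 6a, the expected total cost is at most

$$\tfrac{13}4\,O+\big(1.08+(1+\rho)\alpha\big)\,C+\big(\rho+1/\alpha\big)\,L.\tag{10}$$

a) With $\rho=1.9$ and $\alpha=0.745$, the coefficients of $C$ and $L$ in (10) are both below $3.243$. Some outcome costs no more than the expectation, so $OPT\le\frac{13}4\upsilon_{LP}(CUT_R)$. Relation (5) gives the claim for the other three models.

b) With $\rho=2$ and $\alpha=3/4$, these coefficients are $3.33$ and $10/3$. The relaxation can be solved in polynomial time, since (1) is separated by minimum cuts. The remaining steps are the sampling of Lemma 4 and one minimum spanning tree computation.

c) For $UCUT$, take $\gamma=4$ and $\alpha=0.98$. By Observation 1, Lemma 5b applies with $2L$ in place of $L$. Together with Lemma 6, the expected cost is at most

$$4\,O+(1.04\,C+2L)+(2L+2.94\,C)\le4\,(O+C+L).$$

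Finally, without (M3), use Lemma 6b with $\gamma=13/4$, $\rho=1.9$ and $\alpha=5/8$. The expected cost is at most $3.25\,O+3.455\,C+3.5\,L$. □

### 4.5 The Hierarchy on Metric Instances

Theorem 1a covers every model of [6] for which a constant bound is possible. To show this, we adapt Example 1 of [6] to the metric setting.

**Lemma 7.** *For every $n\ge2$ there is a rooted metric instance, with $|F|=n+1$ and $|R|=n$, on which each of $MTZ$, $SCF_F$, $MCF_F$, $CUT_F$, $GSEC$, $CF_F$, $SCF_R$ and $SCF_R^+$ has LP-value at most $OPT/n$.*

*Proof.* Take two sites at distance one. The first holds $r$ and $n-1$ customers. The second holds facilities $1,\dots,n$ and one customer. Let $M$ and all demands be one, and let all opening costs be zero. Then $OPT=1$. In both fractional solutions below, the customers at the first site are assigned to $r$.

For $CF_F$, take the arborescence with arcs $r1$ and $1i$, $2\le i\le n$. Multiply its incidence vector, its unit flows and their pairwise common flows by $1/n$. Set $z_i=1/n$ for $i=1,\dots,n$, and assign the last customer equally to these facilities. This is feasible and costs $1/n$. Relation (6) covers the five weaker models.

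In $SCF_R$ and $SCF_R^+$, an arc of value $x_{uv}$ may carry $|R|\,x_{uv}$ units of flow. Open facility 1, assign the last customer to it, and set $x_{r1}=1/n$. This is feasible and also costs $1/n$. □

| Models | Integrality gap on rooted metric instances |
|---|---|
| $CUT_R$, $MCF_R$, $SA$, $CF_R$ | at most $13/4$ |
| $UCUT$ | at most $4$ |
| $MTZ$, $SCF_F$, $SCF_R$, $SCF_R^+$, $MCF_F$, $CUT_F$, $GSEC$, $CF_F$ | unbounded |

Table 2: The hierarchy measured against the integer optimum.

## 5 Conclusion

On rooted metric instances, the LP-relaxations of $CUT_R$, $MCF_R$, $SA$ and $CF_R$ always attain at least $4/13$ of the optimal value. The orientation of the core arcs helps twice in the proof. It halves the detour term in Lemma 3, and it permits the Steiner tree factor $1.9$.

We do not show that $13/4$ is tight. The proof also makes no use of the common flow variables, and we leave open whether they give $CF_R$ a smaller worst-case gap than $CUT_R$ on metric instances.
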